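# Lexicographic Max-Min Fairness in Random Access Networks by Local Weight Updates: Sharp Link-Layer Rates and Multi-Hop Sessions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lexicographic max-min fair rate allocation in a backlogged slotted Aloha network of arbitrary topology. The algorithm of Wang, Kar and Pang solves a sequence of convex programs exactly and identifies bottleneck links after each one. We replace it by a single synchronous local update with a constant step size, and determine the order of convergence. In every network the error after $t$ rounds is $O(1/t)$. The error decays geometrically if and only if a strict complementarity condition holds, which is the case for almost all link capacities. Otherwise the accumulated error is $\Theta(\log t)$. We also treat end-to-end sessions on fixed routes, which those authors left open. The time averages of a similar update converge to the fair allocation in every network, at a polynomial rate whose exponent depends on the network. For almost all capacities the source rates themselves converge, with error $O(t^{-1/2})$. The constants in all bounds depend on the network, the step size and the starting point.

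## 1 Introduction

Nodes in a random access network share the channel by choosing attempt probabilities, and each choice affects the throughput of nearby links. A lexicographic max-min fair allocation makes the smallest throughput as large as possible, then the second smallest, and so on. This paper asks whether nodes can reach that allocation by repeating one local rule, and how fast.

Wang, Kar and Pang [1, Theorem 1] showed that the fair link rates and attempt probabilities are unique, and that they can be found in steps. Each step solves a convex max-min program, identifies bottleneck links and freezes their probabilities. The theorem requires every program to be solved exactly before the next begins. The distributed solvers in [1, 2] reach the optimum only in the limit, and no overall convergence rate is given. The case of multi-hop sessions is posed in [1] as an open question. The general method of Radunović and Le Boudec [3] covers that case, but it is centralized and also solves a sequence of programs. Leith, Cao and Subramanian [4] treat multi-hop flows in 802.11 meshes made of non-interfering cells without hidden terminals.

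We propose two algorithms that solve no subproblems and identify no bottlenecks. At the link layer, each link repeatedly divides a weight by a fixed power of its current throughput. Theorem 1 shows that the iterates converge to the fair allocation with error $O(1/t)$ in every network. It also characterizes the networks in which convergence is geometric, and shows that the order $1/t$ cannot be improved in any other network. For sessions on fixed routes, Theorem 2 gives convergence of time averages in every network. It gives convergence of the source rates with error $O(t^{-1/2})$ for almost all capacities.

Several ingredients are known. The formula that turns weights into attempt probabilities comes from work on proportional fairness [5, 6]. Gupta and Stolyar [6] proposed steering it with dynamic weights. For proportional fairness with minimum rates, they proved optimality provided that the weights converge. Liu and Stolyar [7] used queue lengths as weights for end-to-end utility maximization. Our source rates are modelled on the $\alpha$-fair rates of Mo and Walrand [8], with $\alpha$ growing in time.

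The closest general result that we know is due to Abernethy, Schapire and Syed [9]. They show that multiplicative weights with a decreasing step size converges to the lexicographic maximum of a polytope. They also show that stepwise methods can fail on other convex sets under arbitrarily small errors. Their upper bounds on the error, for minimizers of an exponential loss, cover the two smallest components. Our feasible region is curved and our bounds cover all components. The two regimes of Theorem 1 have an analogue in matrix scaling, where Sinkhorn's iteration converges geometrically in the exactly scalable case [10] and at the sharp rate $O(1/t)$ in the asymptotically scalable case [11]. The difficulty here is that the weights separate onto many scales, and nodes must be controlled even when their weights are a vanishing fraction of the total.

Section 2 gives the model, and Section 3 introduces weights and bottleneck stages. Sections 4 and 5 present the link-layer and end-to-end algorithms. Section 6 concludes. The proofs are collected in the appendix.

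## 2 Problem Formulation

### 2.1 System Model

Let $G=(N,E)$ be the finite undirected hearing graph, and let $K_j$ be the set of neighbors of node $j$. There are finitely many *sessions*, each with a fixed route. A *hop* is a pair consisting of a session and a link $(i,j)$ on its route. We write $H$ for the set of hops, $s(h)$ for the session of hop $h$, and $h\in s$ when $s(h)=s$. All hops are backlogged.

In each slot, node $i$ attempts its hop $h$ with probability $p_h$. The sum of these probabilities is $P_i\le1$. A hop $h$ on link $(i,j)$ and a session $s$ have rates

$$x_h(\mathbf p)=c_{ij}\,p_h\prod_{k\in (K_j\cup\{j\})\setminus\{i\}}(1-P_k),\qquad x_s(\mathbf p)=\min_{h\in s}x_h(\mathbf p), \tag{1}$$

where $c_{ij}\in(0,1]$ is the link capacity. In the *link-layer case* every session has one hop, and we identify sessions, hops and links. With unit capacities this is the model of [1].

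We rewrite (1) as follows. A *transmitter* is a node that sends at least one hop, and $n$ is the number of transmitters. The set $A_i$ of *actions* of transmitter $i$ consists of its hops, together with "stay silent" if some hop requires its silence. If no hop does, raising $P_i$ to 1 helps the hops of $i$ and harms no other, so we take $P_i=1$.

A *policy* $\mathbf p$ gives each transmitter a probability vector $\mathbf p_i=(p_a)_{a\in A_i}$. Then

$$x_h(\mathbf p)=c_{ij}\prod_{a\in S_h}p_a ,$$

where $S_h$ contains at most one action of each transmitter. Every action belongs to some $S_h$. We say that $h$ *involves* $i$ if $S_h$ meets $A_i$. Let $D=\max_h|S_h|$, which is at most one plus the maximum degree of $G$. Throughout, the step size $\eta$ satisfies

$$0<\eta\le \frac1{2D}.$$

### 2.2 Lexicographic Max-Min Fair Rate

Let $\mathbf x(\mathbf p)$ be the vector of session rates. We compare two rate vectors by sorting each in nondecreasing order and using the lexicographic order. A feasible vector is *lexicographic max-min fair* if no feasible vector is greater. Deleting components on which two vectors agree does not change their comparison.

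## 3 Preliminaries

### 3.1 Weights and Attempt Probabilities

For a vector $\mathbf w$ indexed by hops, and for $a\in A_i$, define

$$V_a(\mathbf w)=\sum_{h:\,a\in S_h}w_h,\qquad W_i(\mathbf w)=\sum_{a\in A_i}V_a(\mathbf w),\qquad p_a(\mathbf w)=\frac{V_a(\mathbf w)}{W_i(\mathbf w)}. \tag{2}$$

Vectors indexed by a subset of $H$ are extended by zero. For $\mathbf w>0$, the policy $\mathbf p(\mathbf w)$ maximizes $\sum_hw_h\log x_h$ [5, 6].

For a nonempty set $R$ of transmitters, let $A(R)$ be the set of their actions, and let $H(R)$ be the set of hops that involve a member of $R$. Put $Z_R=\sum_{h\in H(R)}w_h$, and $\nu_h=w_h/Z_R$ for $h\in H(R)$.

**Lemma 1** (Proof in the appendix) *Let $\mathbf w>0$ and $\mathbf p=\mathbf p(\mathbf w)$, and let $\mathbf q$ be a positive policy. Set*

$$\Pi_h=\prod_{a\in S_h\cap A(R)}\frac{q_a}{p_a},\qquad g=\sum_{i\in R}W_i(\nu)\,\|\mathbf p_i-\mathbf q_i\|_1 .$$

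*Then, with sums over $H(R)$,*

$$\sum\nu_h\Pi_h^{2\eta}\le1,\qquad \sum\nu_h\Pi_h^{\eta}\le1-\frac{\eta g^2}{4D},\qquad \sum\nu_h|\Pi_h^\eta-1|\le\eta\Big(1+\frac1{\min_aq_a}\Big)g .$$

### 3.2 Bottleneck Stages

The following decomposition extends the bottleneck structure of [1] to sessions. It is used only in the analysis.

Given disjoint nonempty sets of transmitters $U_1,\dots,U_m$, let $U_{<k}=U_1\cup\dots\cup U_{k-1}$. Let $H_k$ be the set of hops sent by $U_k$, and let $F_k=H\setminus(H_1\cup\dots\cup H_{k-1})$ for $1\le k\le m+1$. A session is *open* at stage $k$ if all its hops lie in $F_k$, and *closed* otherwise. A hop is called open or closed according to its session.

**Lemma 2** (Proof in the appendix) *There exist such sets, with $m\le n$, a positive policy $\mathbf p^*$, and levels $0<\lambda_1\le\dots\le\lambda_m\le1$, with the following properties.*

1. *Every session $s$ has a hop in some $H_k$. Put $x_s^*=\lambda_k$ for the first such $k$, and put $x_h^*=x^*_{s(h)}$. Then $x_h(\mathbf p^*)\ge x_h^*$ for all $h$, with equality for $h\notin F_{m+1}$.*
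2. *The hops of $H_k$ involve only transmitters in $U_1\cup\dots\cup U_k$. The solutions $\mu\in\mathbb R^{H_k}$ of $V_a(\mu)=p_a^*W_i(\mu)$, for $i\in U_k$ and $a\in A_i$, are the multiples of one positive probability vector $\mu^k$.*
3. *If $k=m+1$, or if $H_k$ contains a hop open at stage $k$, then some positive policy $\mathbf q$ agrees with $\mathbf p^*$ on $U_{<k}$ and has $x_h(\mathbf q)>x_h^*$ for every closed hop in $F_k$. For any other $k$, $\lambda_k=\lambda_{k-1}$.*

*The vector $\mathbf x^*$ is the unique lexicographic max-min fair allocation. Every policy that attains it agrees with $\mathbf p^*$ on $U_1\cup\dots\cup U_m$.*

In the link-layer case the sets $U_k$ cover all transmitters, so $\mathbf p^*$ is unique, as shown in [1].

For a positive policy $\mathbf p$, let

$$d_i=\mathrm{KL}(\mathbf p_i^*\|\mathbf p_i)=\sum_{a\in A_i}p_a^*\log\frac{p_a^*}{p_a},\qquad b_k=\sum_{a\in A(U_{<k})}\Big|\log\frac{p_a}{p_a^*}\Big| .$$

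By properties 1 and 2, $\sum_{h\in H_k}\mu_h^k\log(x_h^*/x_h(\mathbf p))=\sum_aV_a(\mu^k)\log(p_a^*/p_a)$. Separating the actions of $U_k$ from those of $U_{<k}$ gives

$$\Big|\sum_{h\in H_k}\mu_h^k\log\frac{x_h^*}{x_h(\mathbf p)}-\sum_{i\in U_k}W_i(\mu^k)\,d_i\Big|\le b_k. \tag{3}$$

**Lemma 3** (Proof in the appendix) *Fix the graph and the routes. For Lebesgue almost every capacity vector, $\lambda_1<\dots<\lambda_m<1$.*

### 3.3 Strict Complementarity

In the link-layer case, let $L_\lambda=\{h:x_h^*=\lambda\}$. We call the network *strictly complementary* if, for each level $\lambda$, some positive vector $\mu$ on $L_\lambda$ satisfies $\mathbf p_i(\mu)=\mathbf p_i^*$ for every transmitter $i$ of a link in $L_\lambda$. In other words, once the lower levels are fixed, the max-min program has a Lagrange multiplier that is positive on all of $L_\lambda$. By Lemmas 2 and 3, this holds for almost all capacities.

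### 3.4 Illustrative Example

Take nodes $1,2,3,4$, edges $12,14,24,34$, and unit-capacity links $(1,2)$, $(2,1)$, $(3,4)$. Then

$$x_{12}=P_1(1-P_2),\qquad x_{21}=P_2(1-P_1),\qquad x_{34}=(1-P_1)(1-P_2).$$

The fair policy has $P_1=P_2=1/2$, and all three rates equal $1/4$. The stages are $U_1=\{1,2\}$ and $U_2=\{3\}$. Under (2), $P_1+P_2=1$ forces the weight of link $(3,4)$ to vanish. Hence this network is not strictly complementary.

## 4 Algorithm for Link-Layer Fairness

### 4.1 Solution Approach

Start from any positive weights $\mathbf w(1)$. In round $t=1,2,\dots$:

1. Use the policy $\mathbf p(t)=\mathbf p(\mathbf w(t))$, with rates $\mathbf x(t)=\mathbf x(\mathbf p(t))$.
2. Update the weight of every link by

$$w_h(t+1)=w_h(t)\,x_h(t)^{-\eta}. \tag{4}$$

**Theorem 1** (Proof in the appendix) *In the link-layer case, the following hold for every network, every $\eta\in(0,1/(2D)]$ and all positive initial weights.*

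1. *$\|\mathbf p(t)-\mathbf p^*\|=O(1/t)$ and $\|\mathbf x(t)-\mathbf x^*\|=O(1/t)$.*
2. *If the network is strictly complementary, both errors are $O(\theta^t)$ for some $\theta<1$.*
3. *If it is not, then $\sum_{\tau\le t}\|\mathbf p(\tau)-\mathbf p^*\|$ and $\sum_{\tau\le t}\|\mathbf x(\tau)-\mathbf x^*\|$ are both $\Theta(\log t)$. In particular, neither error is $o(1/t)$.*

*The constants depend on the network, $\eta$ and the initial weights.*

Intuitively, the weight of a link with a lower fair rate grows with a larger exponent. Such a link eventually takes priority in (2), so the lexicographic order emerges without being computed.

In the example of Section 3.4, start with $w_{12}=w_{21}$ and let $\epsilon=w_{34}/w_{12}$. Then $P_1=1/(2+\epsilon)$, and (4) becomes $\epsilon\mapsto\epsilon(1+\epsilon)^{-\eta}$. Hence $\tfrac12-P_1(t)\sim1/(4\eta t)$.

### 4.2 Distributed Implementation

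The quantity $W_i$ is the total weight of the links whose receiver is $i$ or a neighbor of $i$. Each receiver therefore announces the weights of its incoming links, and each transmitter announces its probabilities. A receiver can then evaluate (1) and (4). Messages pass only between neighbors, and the weights can be stored as logarithms. The only shared parameter is $\eta$, for which a bound on the maximum degree suffices.

## 5 Algorithm for End-to-End Fairness

### 5.1 Solution Approach

Applied to hops, (4) would give a hop capacity that its session cannot use because of a bottleneck elsewhere. We therefore compare the rate of each hop with a rate set by its source. Start from any positive weights. In round $t=1,2,\dots$:

1. Compute $\mathbf p(t)=\mathbf p(\mathbf w(t))$ and the running average $\bar{\mathbf p}(t)=\frac1t\sum_{\tau\le t}\mathbf p(\tau)$.
2. Set the source rates and update the weights by

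$$r_s(t)=\Big(1+\sum_{h\in s}w_h(t)\Big)^{-1/\sqrt t},\qquad w_h(t+1)=w_h(t)\left(\frac{r_{s(h)}(t)}{x_h(\mathbf p(t))}\right)^{\eta}. \tag{5}$$

**Theorem 2** (Proof in the appendix) *The following hold for every network with fixed routes, every $\eta\in(0,1/(2D)]$ and all positive initial weights.*

1. *With $m\le n$ the number of stages in Lemma 2,*
$$\|\mathbf x(\bar{\mathbf p}(t))-\mathbf x^*\|+\frac1t\sum_{\tau\le t}\|\mathbf r(\tau)-\mathbf x^*\|=O\big(t^{-1/2^m}\big).$$
2. *If $\lambda_1<\dots<\lambda_m<1$, and in particular for almost all capacities,*
$$\|\mathbf x(\bar{\mathbf p}(t))-\mathbf x^*\|+\|\mathbf r(t)-\mathbf x^*\|=O\big(t^{-1/2}\big).$$

*The constants depend on the network, $\eta$ and the initial weights.*

### 5.2 Distributed Implementation

In addition to the messages of Section 4.2, each session sums its weights along its route and passes $r_s(t)$ to its hops. The nodes share the round number. Each node keeps its own part of $\bar{\mathbf p}(t)$ and transmits with these probabilities. By Theorem 2, the resulting end-to-end rates converge to $\mathbf x^*$ in every network.

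## 6 Conclusion

Lexicographic max-min fairness in a slotted Aloha network can be reached by local weight updates, for both links and multi-hop sessions. At the link layer, convergence is geometric under strict complementarity, and the bound $O(1/t)$ is sharp otherwise.

The analysis assumes synchronous rounds and exact evaluation of the update rules. We have not bounded the constants in terms of the network size, and we do not claim that the exponents in Theorem 2 are optimal.

# Appendix

Throughout, $C$ and $\kappa$ are positive constants that do not depend on $t$ and may change from line to line. We write $\langle u\rangle=\frac1t\sum_{\tau\le t}u(\tau)$ and $u_+=\max(u,0)$.

With $\xi_a=\log(p_a/p_a^*)$ we have $d_i=\sum_{a\in A_i}p_a^*(e^{\xi_a}-1-\xi_a)$, and $e^\xi-1-\xi\ge\kappa\min(\xi^2,|\xi|)$. Jensen's inequality therefore gives

$$\big\langle|\log(p_a/p_a^*)|\big\rangle\le C\big(\langle d_i\rangle^{1/2}+\langle d_i\rangle\big),\qquad a\in A_i. \tag{6}$$

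## A Proof of Lemma 1

As in the analysis of generalized iterative scaling [12], we use the weighted arithmetic–geometric mean inequality. For at most $D$ positive numbers $y_a$ and $0<\theta\le1/D$, it gives $\prod_ay_a^\theta\le1+\theta\sum_a(y_a-1)$. By (2), any numbers $\phi_a$ satisfy

$$\sum_h\nu_h\sum_{a\in S_h\cap A(R)}\phi_a=\sum_{i\in R}W_i(\nu)\sum_{a\in A_i}p_a\phi_a. \tag{7}$$

Taking $y_a=q_a/p_a$ and $\theta=2\eta$ gives the first inequality. Taking $y_a=\sqrt{q_a/p_a}$ and $\theta=2\eta$ gives

$$\sum\nu_h\Pi_h^\eta\le1-\eta\sum_{i\in R}W_i(\nu)\sum_{a\in A_i}(\sqrt{p_a}-\sqrt{q_a})^2 .$$

The inner sum is at least $\|\mathbf p_i-\mathbf q_i\|_1^2/4$, and $\sum_{i\in R}W_i(\nu)\le D$. The second inequality follows by Cauchy–Schwarz.

Finally, with sums over $S_h\cap A(R)$,

$$\Pi_h^\eta-1\le\eta\sum_a\frac{|p_a-q_a|}{p_a},\qquad 1-\Pi_h^\eta\le-\eta\log\Pi_h\le\eta\sum_a\frac{|p_a-q_a|}{q_a}.$$

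Applying (7) gives the third inequality. ∎

## B Proof of Lemma 2

We use the following theorem of the alternative [13, Theorem 21.1]. If finitely many real concave functions on a convex set are nowhere all positive, then a nonzero nonnegative combination of them is everywhere nonpositive.

Let $R$ be a set of transmitters, $\mathbf q$ a positive policy, and $T$ a set of hops with targets $0<\tau_h\le x_h(\mathbf q)$. Call $T$ *improvable* if some positive policy agrees with $\mathbf q$ outside $R$ and has $x_h>\tau_h$ on $T$. A *multiplier* is a nonzero $\mu\ge0$, supported on $\{h\in T:x_h(\mathbf q)=\tau_h\}$, such that $V_a(\mu)=q_aW_i(\mu)$ for all $i\in R$ and $a\in A_i$. These equations say exactly that $\mathbf q$ maximizes the concave function $\sum\mu_h\log x_h$ over the choices of $R$. Consequently,

$$T\text{ is not improvable}\iff T\text{ has a multiplier.} \tag{8}$$

**Construction.** Start with any positive policy $\mathbf q$ and $\lambda_0=\min_hx_h(\mathbf q)$. At stage $k$ we maintain $x_h(\mathbf q)\ge x_h^*$ on closed hops and $x_h(\mathbf q)\ge\lambda_{k-1}$ on open hops. Let $R$ be the set of transmitters outside $U_{<k}$. Only their probabilities will be changed. Let $T$ be the set of closed hops in $F_k$, with targets $x_h^*$. There are three cases.

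- If $T$ is not improvable, keep $\mathbf q$, put $\lambda_k=\lambda_{k-1}$, and take a multiplier for $T$.
- If $T$ is improvable and no session is open, stop with $m=k-1$ and $\mathbf p^*=\mathbf q$.
- Otherwise, replace $\mathbf q$ by a policy that maximizes the smallest rate of an open hop, subject to the targets on $T$. Let $\lambda_k\ge\lambda_{k-1}$ be the maximum. All hop rates are positive, so $\mathbf q$ is positive. With target $\lambda_k$ on the open hops, $F_k$ is not improvable. Take a multiplier for $F_k$. Its support contains an open hop, because $T$ is improvable.

In the first and third cases, choose the multiplier $\mu^k$ with minimal support and total mass 1. Let $U_k=\{i\in R:W_i(\mu^k)>0\}$. For a hop $h$ sent by $i\in R$, the multiplier equation reads $\mu_h^k=q_hW_i(\mu^k)$. So the support of $\mu^k$ is exactly $H_k$, and these hops involve no member of $R\setminus U_k$.

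If the equations had a second independent solution on $H_k$, adding a suitable multiple of it to $\mu^k$ would give a multiplier with smaller support. Thus the solution space is one-dimensional. The rates on $H_k$ equal their targets and never change again. Each stage fixes at least one transmitter, so the construction stops, and properties 1–3 hold.

**Fairness and uniqueness.** By property 1, $\mathbf x(\mathbf p^*)=\mathbf x^*$. Suppose $\mathbf x(\mathbf p)$ is lexicographically at least $\mathbf x^*$. Then $\mathbf p$ is positive.

Assume inductively that $\mathbf p=\mathbf p^*$ on $U_{<k}$ and that $x_s(\mathbf p)=x_s^*$ for the sessions closed at stage $k$. Deleting those sessions shows that every open session has $x_s(\mathbf p)\ge\lambda_k$. Hence $x_h(\mathbf p)\ge x_h^*$ on $H_k$. Since $b_k=0$, (3) forces $\mathbf p=\mathbf p^*$ on $U_k$ and $x_h(\mathbf p)=x_h^*$ on $H_k$. The newly closed sessions therefore have rate $\lambda_k$. By induction, $\mathbf x(\mathbf p)=\mathbf x^*$. ∎

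## C Proof of Lemma 3

Fix the sets $U_1,\dots,U_m$ and an index $k\ge2$. Suppose that capacity vectors $c$ and $c'$ both admit decompositions with these sets. Suppose also that $c'$ arises from $c$ by multiplying the capacities of the links sent by $U_k$ by some $\theta_k>1$. Put $\theta_j=1$ for $j<k$.

Assume that the two decompositions have the same levels and policies before stage $j\le k$. Let $\omega'$ be the mass of $\mu'^j$ on open hops. Applying (3) to the primed network at the policy $\mathbf p^*$ gives

$$\omega'\log(\lambda_j'/\lambda_j)-\log\theta_j=\sum_{i\in U_j}W_i(\mu'^j)\,\mathrm{KL}(\mathbf p_i'^*\|\mathbf p_i^*)\ge0 .$$

Let $j<k$. If $H_j$ has an open hop, this inequality and its symmetric counterpart give $\lambda_j'=\lambda_j$. If it has none, property 3 gives the same conclusion. The divergences then vanish, so the decompositions agree at stage $j$. For $j=k$ we obtain $\lambda_k'>\lambda_k\ge\lambda'_{k-1}$.

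Thus the set of capacity vectors admitting these sets with $\lambda_k=\lambda_{k-1}$ meets each such scaling line at most once. This set is semialgebraic, hence measurable, and it is null by Fubini's theorem in logarithmic coordinates. There are finitely many choices of the sets and of $k$. Finally, $\lambda_m\le\max c_{ij}<1$ almost everywhere. ∎

## D Proof of Theorem 1

Here $x_h^*=x_h(\mathbf p^*)=\lambda_k$ on $H_k$, and $F_{m+1}$ is empty. We first prove three lemmas.

**Lemma 4** *For every link $h$, $t^{-1}\log w_h(t)\to-\eta\log x_h^*$.*

*Proof:* We use induction on the stage $k$, with the hypothesis $\langle b_k\rangle\to0$. Note that $b_1=0$. Let $Z_k=\sum_{h\in F_k}w_h$. Apply Lemma 1 with $\mathbf q=\mathbf p^*$ and with $R$ the complement of $U_{<k}$, so that $H(R)=F_k$. Since $\lambda_k/x_h\le\Pi_he^{b_k}$ on $F_k$,

$$\lambda_k^\eta Z_k(t+1)\le e^{\eta b_k(t)}Z_k(t).$$

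For $h\in H_k$ it follows that

$$y_h:=\Big\langle\log\frac{\lambda_k}{x_h}\Big\rangle=\frac1{\eta t}\log\frac{w_h(t+1)}{w_h(1)}+\log\lambda_k\le\langle b_k\rangle+\frac Ct .$$

By (3), $\sum_h\mu_h^ky_h\ge\sum_{i\in U_k}W_i(\mu^k)\langle d_i\rangle-\langle b_k\rangle$. Since $\mu^k$ is positive, every $y_h$ and every $\langle d_i\rangle$ in this inequality tends to zero. Then (6) gives $\langle b_{k+1}\rangle\to0$. ∎

For a nonempty set $R$ of transmitters, let $\lambda_R=\min_{h\in H(R)}x_h^*$, and let $H^\circ(R)$ be the set of links of $H(R)$ that attain this minimum. Let $M_R$ be the cone of vectors $\mu\ge0$, supported on $H^\circ(R)$, with $V_a(\mu)=p_a^*W_i(\mu)$ for $i\in R$ and $a\in A_i$.

Changing the policy on $R$ affects only $H(R)$. By fairness of $\mathbf x^*$, no such change raises all of $H(R)$ above $\lambda_R$. So $M_R\ne\{0\}$ by (8). With $\nu$ as in Section 3.1, define

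$$\Psi_R=\min\Big\{\mathrm{KL}(\mu\|\nu):\mu\in M_R,\ \sum_h\mu_h=1\Big\},\qquad g_R=\sum_{i\in R}W_i(\nu)\|\mathbf p_i-\mathbf p_i^*\|_1,$$

$$o_R=\sum_{h\in H(R)\setminus H^\circ(R)}\nu_h,\qquad b_R=\sum_{a\notin A(R)}\Big|\log\frac{p_a}{p_a^*}\Big| .$$

In the next lemma we drop the subscript $R$, and a superscript $+$ denotes the next round.

**Lemma 5** *Let $\mu$ attain the minimum in $\Psi$. Then*

$$\|\mu-\nu\|_1+1-e^{-\Psi}\le C(g+o). \tag{9}$$

*If $b\le1$, then for every probability vector $\mu'\in M_R$,*

$$\mathrm{KL}(\mu'\|\nu^+)-\mathrm{KL}(\mu'\|\nu)\le-\kappa g^2+Cb\,(\|\mu'-\nu\|_1+g+b), \tag{10}$$

*and moreover*

$$\Psi^+\le\Psi-\kappa g^2+C(b^2+o^2), \tag{11}$$

$$\sum_{h\in H(R)}|\lambda^\eta w_h^+-w_h|\le CZ(g+b+o). \tag{12}$$

*Proof:* Hoffman's bound [14] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. The vector $\nu$ violates those of $M_R$ by $g+o$. So some $y\in M_R$ has $\|y-\nu\|_\infty\le\epsilon:=C(g+o)$.

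The vector $\hat\mu=e^{-\Psi}\mu$ minimizes $\Phi(u)=\sum_h(u_h\log(u_h/\nu_h)-u_h)$ over $M_R$, as one sees by minimizing along each ray. The $h$th term strictly decreases up to $\nu_h$ and strictly increases afterwards.

We now use a standard proximity argument for separable convex minimization (cf. [15]). Every vector of a subspace of $\mathbb R^d$ is a sum of at most $d$ support-minimal vectors of that subspace whose signs conform to its own [16]. Decompose $\hat\mu-y$ in this way, within the subspace given by the equations of $M_R$. There are finitely many support-minimal vectors up to scale, so the absolute ratios of their nonzero entries are bounded by some $\chi$.

Suppose a summand $v$ had $\|v\|_\infty>\chi\epsilon$. Then $|\hat\mu_h-y_h|\ge|v_h|>\epsilon$ on its support, so $\hat\mu_h-\nu_h$ has the sign of $v_h$ there. Subtracting a small multiple of $v$ from $\hat\mu$ would stay in $M_R$ and decrease $\Phi$, which is impossible. Hence $\|\hat\mu-\nu\|_1\le C\epsilon$. Since $\|\mu-\hat\mu\|_1=1-e^{-\Psi}\le\|\hat\mu-\nu\|_1$, we get (9).

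Next use Lemma 1 with $\mathbf q=\mathbf p^*$. Write $x_h^*/x_h=\Pi_he^{\beta_h}$, where $|\beta_h|\le b$. This is at least $\lambda/x_h$, with equality on $H^\circ(R)$. Also $\sum\mu_h'\log\Pi_h=\sum_{i\in R}W_i(\mu')d_i\ge0$. The left side of (10) is therefore at most

$$-\eta\sum\mu_h'\beta_h+\sum\nu_h\big(\Pi_h^\eta e^{\eta\beta_h}-1\big).$$

Expand

$$\Pi_h^\eta e^{\eta\beta_h}-1=(\Pi_h^\eta-1)+(e^{\eta\beta_h}-1)+(\Pi_h^\eta-1)(e^{\eta\beta_h}-1).$$

By Lemma 1, the $\nu$-average of this expression is at most $-\kappa g^2+\eta\sum\nu_h\beta_h+Cb^2+Cbg$. This proves (10). Taking $\mu'=\mu$, using (9), and absorbing $Cbg$ into the two squares gives (11).

Finally, the left side of (12) is at most $Z\big(o+\sum\nu_h|\Pi_h^\eta e^{\eta\beta_h}-1|\big)$. The same expansion and Lemma 1 give (12). ∎

The last lemma combines the determinantal formula for weighted least squares [17] with a resolvent argument for bounding powers [18].

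**Lemma 6** *Fix a real matrix $B$. Let $\Omega$ and $\Gamma$ be positive diagonal matrices such that the eigenvalues of $\Omega^{-1}B^T\Gamma B$ are at most 1, and let $J=I-\Omega^{-1}B^T\Gamma B$. Then the powers $J^j$, $j\ge0$, and their derivatives with respect to the logarithms of the diagonal entries of $\Omega$ and $\Gamma$, are bounded by a constant that depends only on $B$.*

*Proof:* Let $z\in\mathbb C$ with $|z|>1$. Put $\hat B=\binom IB$ and $\Delta=\mathrm{diag}((z-1)\Omega,\Gamma)$. Cramer's rule and the Cauchy–Binet formula give

$$(z-1)(zI-J)^{-1}=(\hat B^T\Delta\hat B)^{-1}\hat B^T\Delta\binom I0=\frac{\sum_Y\pi_YC_Y}{\sum_Y\pi_Y}.$$

Here $Y$ ranges over the row bases of $\hat B$, $\pi_Y=\det(\hat B_Y)^2\prod_{l\in Y}\Delta_{ll}$, and the matrices $C_Y$ depend only on $B$.

Let $e_1,\dots,e_d\in[0,1]$ be the eigenvalues of $I-J$. Then

$$\Big|\sum_Y\pi_Y\Big|=\det\Omega\prod_l|z-1+e_l|,\qquad\sum_Y|\pi_Y|=\det\Omega\prod_l(|z-1|+e_l).$$

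Since $|z-1+e_l|>e_l$, the second quantity is at most $3^d$ times the first. The derivative of $\pi_Y$ with respect to the logarithm of a diagonal entry is $\pi_Y$ or 0. Thus $(zI-J)^{-1}$ and its derivatives have norm at most $C/|z-1|$.

With $\varrho=1+1/(j+1)$,

$$J^j=\frac1{2\pi\mathrm i\,(j+1)}\oint_{|z|=\varrho}z^{j+1}(zI-J)^{-2}\,dz,\qquad\oint_{|z|=\varrho}\frac{|dz|}{|z-1|^2}=\frac{2\pi\varrho}{\varrho^2-1}\le2\pi(j+1).$$

Since $\varrho^{j+1}\le e$, this bounds $J^j$. Differentiating under the integral bounds its derivatives. ∎

**Proof of the theorem.** All estimates below are for sufficiently large $t$. By Lemma 4, there is $\zeta\in(0,1)$ with $o_R(t)\le C\zeta^{2t}$ for all $R$.

In each round, rank the transmitters so that $W_{(1)}\ge\dots\ge W_{(n)}$, breaking ties in a fixed order. From now on $k$ denotes a rank. Let $R_k(t)$ be the set of transmitters of rank at least $k$, and write $g_k,\Psi_k$ for $g_R,\Psi_R$ at $R=R_k(t)$. Define

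$$f_k=\zeta^t+\sum_{j<k}g_j,\qquad\sigma_k=W_{(k)}/W_{(k-1)}\quad(k\ge2),\qquad\sigma_1=0 .$$

We have $W_{(k)}\le Z_{R_k}\le nW_{(k)}$ and $g_kZ_{R_k}\le g_{k-1}Z_{R_{k-1}}$. Hence the transmitter $i$ of rank $k$ has $\|\mathbf p_i-\mathbf p_i^*\|_1\le ng_k$, and

$$\sigma_kg_k\le nf_k,\qquad b_{R_k}\le Cf_k\ \text{ whenever $f_k$ is small}. \tag{13}$$

For a given $k$, call round $t$ a *switch* if $R_k(t+1)\ne R_k(t)$. There are no switches for $k=1$.

*Step 1: changes of rank.* Suppose $k\ge2$ and $f_k\to0$. We claim that

$$|\sigma_k(t+1)-\sigma_k(t)|\le Cf_k(t),\quad\text{and at a switch}\quad\sigma_k(t),\ \sigma_k(t+1)\ge1-Cf_k(t). \tag{14}$$

For $j<k$ and $i\in R_j(t)$, (12) gives $|\lambda_{R_j(t)}^\eta W_i(t+1)-W_i(t)|\le CW_{(j)}(t)f_k(t)$. Put $y_i=\lambda_{R_{k-1}(t)}^\eta W_i(t+1)/W_{(k-1)}(t)$. Since $\lambda_{R_j}\le\lambda_{R_{k-1}}$ for $j<k$, we obtain

$$y_-:=\min_{i\notin R_k(t)}y_i=1+O(f_k),\qquad y_+:=\max_{i\in R_k(t)}y_i=\sigma_k(t)+O(f_k).$$

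Without a switch, $\sigma_k(t+1)=y_+/y_-$. At a switch, the $(k-1)$th and $k$th largest of the $y_i$ both lie in $[y_-,y_+]$. In either case (14) follows, using $\sigma_k\le1$.

*Step 2: convergence.* We have $f_1\to0$. Suppose $f_k\to0$. Without a switch, (9) and (11) give

$$\Psi_k(t+1)\le\Psi_k(t)-\kappa\big(1-e^{-\Psi_k(t)}\big)^2+Cf_k(t)^2 .$$

At a switch, (13), (14) and (9) give $\Psi_k(t+1)\le Cf_k(t+1)$. Together these imply $\Psi_k\to0$.

Applying (11) to the fixed set $R_k(t)$, and using $\Psi^+\ge0$, gives $g_k^2\le C(\Psi_k+f_k^2)$. So $f_{k+1}\to0$. By induction, $f:=f_{n+1}\to0$. Note that $f$ is within constant factors of $\|\mathbf p(t)-\mathbf p^*\|+\zeta^t$. Also, (9) now gives $\Psi_k\le C(g_k+f_k)$.

*Step 3: the sum of squared errors.* Let $\Lambda_k=(1-\sigma_k)\Psi_k$. The factor $1-\sigma_k$ makes this potential small when $R_k$ changes. Without a switch, (11) and (14) give

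$$\Lambda_k(t+1)\le\Lambda_k(t)-\kappa(1-\sigma_k)g_k^2+Cf_k(g_k+f_k),$$

and $\sigma_kg_k^2\le nf_kg_k$ by (13). At a switch, $\Lambda_k(t+1)\le Cf_k(t)f_k(t+1)$ and $g_k(t)\le Cf_k(t)$. In both cases,

$$\Lambda_k(t+1)\le\Lambda_k(t)-\kappa g_k(t)^2+Cf_k(t)^2+Cf_k(t+1)^2 .$$

Summing over time and using induction on $k$, we get

$$\sum_{\tau\ge t}f_{k+1}(\tau)^2\le C\Big(\zeta^{2t}+\sum_{j\le k}\Psi_j(t)\Big). \tag{15}$$

Thus $T(t)=\sum_{\tau\ge t}f(\tau)^2$ satisfies $T(t)\le Cf(t)$. It follows that $T(t)-T(t+1)\ge\kappa T(t)^2$. Hence $1/T(t+1)\ge1/T(t)+\kappa$, and $T(t)=O(1/t)$.

*Step 4: proof of part 1.* For each $i$, choose a basis of $\{v\in\mathbb R^{A_i}:\sum_ap_a^*v_a=0\}$ that is orthonormal for $\sum_ap_a^*v_av_a'$. Let $y(t)$ be the coordinate vector of $(p_a(t)/p_a^*-1)_a$. Let $B$ be the matrix of the map $v\mapsto(\sum_{a\in S_h}v_a)_h$ in these bases.

For positive weights $\mathbf u$, let $\Omega(\mathbf u)$ be diagonal, with entry $W_i(\mathbf u)$ at each coordinate of transmitter $i$. Put

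$$J(\mathbf u)=I-\eta\,\Omega(\mathbf u)^{-1}B^T\mathrm{diag}(\mathbf u)B .$$

If $\mathbf p(\mathbf u)\le2\mathbf p^*$, then

$$\sum_hu_h\Big(\sum_{a\in S_h}v_a\Big)^2\le D\sum_aV_a(\mathbf u)v_a^2\le2D\sum_iW_i(\mathbf u)\sum_{a\in A_i}p_a^*v_a^2 .$$

Since $2\eta D\le1$, Lemma 6 applies to $J(\mathbf u)$.

By (2), $y=\Omega(\mathbf w)^{-1}B^T\mathbf w$. Fix a transmitter $i$ and let $\lambda=\lambda_{\{i\}}$. For $h\in H^\circ(\{i\})$, (4) gives

$$\lambda^\eta w_h(t+1)=w_h(t)\big(1-\eta(By)_h+O(f^2)\big).$$

The other links involving $i$ carry a fraction $O(\zeta^{2t})$ of $W_i$. Also $\lambda^\eta W_i(t+1)=W_i(t)(1+O(f))$. Therefore

$$y(t+1)=J(\mathbf w(t))\,y(t)+O(f(t)^2). \tag{16}$$

Fix $t$. For $t/2\le\tau\le t$, let $u_h(\tau)=w_h(\tau)(x_h^*)^{-\eta(t-\tau)}$ and $J_\tau=J(\mathbf u(\tau))$. This rescaling preserves weight ratios within a level and reduces the relative weight of higher levels. Hence $J_\tau=J(\mathbf w(\tau))+O(\zeta^{2\tau})$ and $\mathbf p(\mathbf u(\tau))=\mathbf p(\tau)+O(\zeta^{2\tau})$, uniformly in $t$.

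Moreover, $\log\mathbf u(\tau+1)-\log\mathbf u(\tau)=O(f(\tau))$. Lemma 6 applies along the segment between these two points, and gives

$$\sup_{j\ge0}\|J_{\tau+1}^j-J_\tau^j\|\le Cf(\tau).$$

Let $\mathcal N(\tau)=\sup_{j\ge0}\|J_\tau^jy(\tau)\|$, so that $\|y(\tau)\|\le\mathcal N(\tau)\le C\|y(\tau)\|$. By (16),

$$\mathcal N(\tau+1)\le\sup_{j\ge0}\|J_\tau^{j+1}y(\tau)\|+Cf(\tau)^2\le\mathcal N(\tau)+Cf(\tau)^2 .$$

By Step 3, some $\tau\in[t/2,t]$ has $f(\tau)\le C/t$. Then $\|y(t)\|\le\mathcal N(\tau)+CT(\tau)=O(1/t)$. The rates are Lipschitz in $\mathbf p$, so part 1 follows.

*Step 5: proof of part 2.* The level of a transmitter is the common fair rate of its links. Let $R$ be the set of transmitters of level at least $\lambda$, where $\lambda$ is one of the levels. By Lemma 2, $H^\circ(R)=L_\lambda$. By Lemma 4, the transmitters of level $\lambda$ eventually occupy fixed ranks $k,\dots,k'$, and $R=R_k(t)$.

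We treat the levels in increasing order. Assume that $f_k$ decays geometrically and that $\Psi_j\le C(g_j^2+\zeta^{2t})$ for $j<k$. Take a probability vector $\mu'\in M_R$ that is positive on $L_\lambda$. Since $b_R$ is summable, (10) shows that $\mathrm{KL}(\mu'\|\nu)$ is bounded. Hence $w_h\ge\kappa Z_R$ on $L_\lambda$.

For $k\le j\le k'$, we have $H^\circ(R_j)\subseteq L_\lambda$, so the normalized weights $\nu$ of $R_j$ are at least $\kappa$ on $H^\circ(R_j)$. Using $\log u\le u-1$ and (9),

$$\Psi_j\le\sum_{h\in H^\circ(R_j)}\frac{(\mu_h-\nu_h)^2}{\nu_h}+o_{R_j}\le C(g_j^2+\zeta^{2t}).$$

Now (15) gives $\sum_{\tau\ge t}f_{k'+1}(\tau)^2\le Cf_{k'+1}(t)^2$. This tail sum shrinks by a constant factor in each round, so $f_{k'+1}$ decays geometrically. Part 2 follows by induction.

*Step 6: proof of part 3.* If strict complementarity fails at level $\lambda$, take $R$ as in Step 5. Some $h\in L_\lambda$ has $\mu_h=0$ for every $\mu\in M_R$, since otherwise a sum of members of $M_R$ would be positive on $L_\lambda$. By (9) and part 1, $\nu_h(t)\le C/t$.

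For $h'\in L_\lambda$, the quantity $\log(w_h/w_{h'})$ changes by at most $C\|\mathbf x(t)-\mathbf x^*\|$ in round $t$. Since $o_R\to0$,

$$\nu_h(t)\ge\kappa\exp\Big(-C\sum_{\tau\le t}\|\mathbf x(\tau)-\mathbf x^*\|\Big).$$

The sum is therefore at least $\kappa\log t$. The bound $\|\mathbf x-\mathbf x^*\|\le C\|\mathbf p-\mathbf p^*\|$ gives the same lower bound for the policies, and part 1 gives both upper bounds. ∎

## E Proof of Theorem 2

Write $\alpha=\sqrt t$ and $\lambda_{m+1}=1$. For each stage $1\le k\le m+1$, define

$$Z_k=\sum_{h\in F_k}w_h,\qquad X_k=(\log Z_k+\alpha\log\lambda_k)_+,\qquad\beta_k=b_k+\sum_{s\text{ closed at stage }k}\Big|\log\frac{r_s}{x_s^*}\Big| .$$

If $F_k$ is empty, put $X_k=0$.

*Step 1: a drift inequality.* Suppose $F_k$ is nonempty. Let $Y=\log Z_k+\alpha\log\lambda_k$ and $\nu_h=w_h/Z_k$. For an open hop,

$$r_{s(h)}\le w_h^{-1/\alpha}=\lambda_ke^{-Y/\alpha}\nu_h^{-1/\alpha}.$$

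Let $\mathbf q$ be a positive policy that agrees with $\mathbf p^*$ on $U_{<k}$. Let $\Theta(\mathbf q)$ be the maximum of $\log(\lambda_k/x_h(\mathbf q))-Y/\alpha$ over open hops and of $\log(x_h^*/x_h(\mathbf q))$ over closed hops in $F_k$. Take $\Pi_h$ from Lemma 1, with $R$ the complement of $U_{<k}$. Then (5) gives

$$\frac{Z_k(t+1)}{Z_k(t)}\le e^{\eta\Theta(\mathbf q)+\eta\beta_k}\sum_h\nu_h^{1-\eta/\alpha}\Pi_h^\eta\le e^{\eta\Theta(\mathbf q)+\eta\beta_k}\,|H|^{\eta/\alpha}. \tag{17}$$

The last step uses Cauchy–Schwarz, $\sum\nu_h\Pi_h^{2\eta}\le1$, and $\sum\nu_h^{1-2\eta/\alpha}\le|H|^{2\eta/\alpha}$.

Since $\Theta(\mathbf p^*)\le(-Y)_+/\alpha$ and $\lambda_k\le1$, we get

$$X_k(t+1)\le X_k(t)+\eta\beta_k+C/\alpha .$$

As $\beta_1=0$, it follows that $\log Z_1\le C\alpha$. Hence $X_k/\alpha$ is bounded for every $k$, and every hop satisfies

$$\Big\langle\log\frac{r_{s(h)}}{x_h}\Big\rangle=\frac1{\eta t}\log\frac{w_h(t+1)}{w_h(1)}\le Ct^{-1/2}. \tag{18}$$

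Now suppose that $k=m+1$ or that $H_k$ has an open hop. Take $\mathbf q$ from property 3 of Lemma 2. When $X_k>0$, let $\mathbf q'=\mathbf p^*+\theta(X_k/\alpha)(\mathbf q-\mathbf p^*)$, where $\theta>0$ is a small constant. This is a positive policy because $X_k/\alpha$ is bounded.

By concavity of $\log x_h$, closed hops in $F_k$ have $\log x_h(\mathbf q')\ge\log x_h^*+\kappa X_k/\alpha$. For small $\theta$, open hops have $\log x_h(\mathbf q')\ge\log\lambda_k-X_k/(2\alpha)$. So $\Theta(\mathbf q')\le-\kappa X_k/\alpha$. Thus, whether or not $X_k>0$,

$$X_k(t+1)\le X_k(t)-\kappa X_k(t)/\alpha+\eta\beta_k+C/\alpha .$$

Summing over time gives

$$\langle X_k/\alpha\rangle\le C\big(\langle\beta_k\rangle+t^{-1/2}\big). \tag{19}$$

*Step 2: proof of part 1.* Put $\epsilon_k=t^{-1/2^k}$. We show by induction that $\langle\beta_k\rangle=O(\epsilon_k)$. This is trivial for $k=1$. Assume it for some $k\le m$.

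An open session has $\log r_s\ge\log\lambda_k-(X_k+\log2)/\alpha$. Using (19) for open hops and the induction hypothesis for closed hops, we obtain

$$\big\langle(\log(x_h^*/r_{s(h)}))_+\big\rangle=O(\epsilon_k),\qquad h\in H_k .$$

Multiplying (18) by $\mu_h^k$, summing over $H_k$ and applying (3) gives

$$\sum_{h\in H_k}\mu_h^k\Big\langle\log\frac{r_{s(h)}}{x_h^*}\Big\rangle+\sum_{i\in U_k}W_i(\mu^k)\langle d_i\rangle\le C\epsilon_k .$$

Together these imply $\langle|\log(r_{s(h)}/x_h^*)|\rangle=O(\epsilon_k)$ on $H_k$, and $\langle d_i\rangle=O(\epsilon_k)$ on $U_k$. By (6), $\langle\beta_{k+1}\rangle=O(\epsilon_{k+1})$, which completes the induction. In particular,

$$e_t:=t^{-1/2}+\langle b_m\rangle+\sum_s\big\langle|\log(r_s/x_s^*)|\big\rangle=O(\epsilon_m).$$

Since all rates are at most 1, this bounds $\langle\|\mathbf r-\mathbf x^*\|\rangle$.

By concavity and (18), $\log x_h(\bar{\mathbf p})\ge\langle\log x_h\rangle\ge\log x_h^*-Ce_t$ for every hop. Also $\bar{\mathbf p}=\mathbf p^*+O(e_t)$ on $U_{<m}$, so (3) at $\bar{\mathbf p}$ gives

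$$\sum_{h\in H_k}\mu_h^k\log\frac{x_h(\bar{\mathbf p})}{x_h^*}\le Ce_t .$$

Hence $x_h(\bar{\mathbf p})=x_h^*+O(e_t)$ on every $H_k$. Each session has a hop in some $H_k$, so

$$\|\mathbf x(\bar{\mathbf p}(t))-\mathbf x^*\|=O(e_t). \tag{20}$$

This proves part 1.

*Step 3: the iterates come close to the limit.* Assume now that $\lambda_1<\dots<\lambda_m<1$. By property 3, every $H_k$ has an open hop. For $h\in H_k$, write

$$\log(w_h/\mu_h^k)=\alpha(v_k-\log\lambda_k)+z_h^k,\qquad\text{where }\sum_h\mu_h^kz_h^k=0 .$$

We measure $z^k$ in the norm of $L^2(\mu^k)$.

By Step 2 and (19), there is an unbounded sequence of rounds along which $\beta_{m+1}\to0$ and $X_k/\alpha\to0$ for all $k\le m+1$. For $k\le m$, some session has all its hops in $F_k$ and has $r_s\to\lambda_k<1$ along this sequence. Hence $\alpha^{-1}\log Z_k\to-\log\lambda_k$ and $Z_{k+1}/Z_k\to0$.

Every limit point of $(w_h/Z_k)_{h\in H_k}$ is then a probability vector solving the equations of property 2, so it equals $\mu^k$. Thus $z^k\to0$ and $v_k\to0$ along the sequence.

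*Step 4: local estimates.* Fix a small $\epsilon\in(0,1)$. Consider a large round in which

$$\|z^k\|\le\epsilon,\quad|v_k|\le\epsilon\quad(k\le m),\qquad Z_{m+1}\le e^{\epsilon\alpha}. \tag{21}$$

Then $Z_{k+1}/Z_k\le e^{-\kappa\alpha}$. A session whose first stage is $k$ has $\log(r_s/x_s^*)=-v_k+O(1/\alpha)$. On $U_k$ we have $\log(p_a/p_a^*)=O(\|z^k\|+1/\alpha)$.

In particular, $\beta_{m+1}$ is small. Applying (17) with the policy from property 3 shows that $Z_{m+1}$ does not increase in this round.

For $i\in U_k$, define an operator $Q_i$ on $L^2(\mu^k)$ as follows. If $a\in S_h\cap A_i$, then $(Q_iz)_h$ is the $\mu^k$-mean of $z$ over the hops that use $a$, minus its mean over the hops that involve $i$. If $h$ does not involve $i$, then $(Q_iz)_h=0$.

Each $Q_i$ is an orthogonal projection supported on the hops involving $i$. So $Q=\sum_iQ_i$ is positive semidefinite with norm at most $D$. If $Qz=0$, then $(\mu_h^kz_h)_h$ solves the equations of property 2, so $z$ is constant. Also $Q$ annihilates constants. Hence $I-\eta Q$ is a strict contraction on the vectors of mean zero.

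Let $u_k=1/\alpha+\sum_{j<k}(\|z^j\|+|v_j|)$. Expanding (2) and (5) to first order gives, for $h\in H_k$,

$$\log\frac{w_h(t+1)}{w_h(t)}=-\eta(Qz^k)_h-\eta v_k\mathbf 1\{h\text{ is open at stage }k\}+O(\|z^k\|^2+u_k).$$

Take the centered part and the mean of this identity. The open hops have positive mass, and $\sqrt{t+1}-\sqrt t\le1/\alpha$. For small $\epsilon$ we obtain

$$\begin{aligned}\|z^k(t+1)\|&\le(1-\kappa)\|z^k\|+C(|v_k|+u_k),\\ |v_k(t+1)|&\le(1-\kappa/\alpha)|v_k|+C(\|z^k\|^2+u_k)/\alpha .\end{aligned} \tag{22}$$

*Step 5: proof of part 2.* Choose a large constant $A$, and then $\epsilon'>0$ with $A^{4m}\epsilon'\le\epsilon$. By Step 3, there is an arbitrarily large $t_0\ge\epsilon'^{-2}$ at which (21) holds and all $\|z^k\|$ and $|v_k|$ are at most $\epsilon'$. Let $\varphi(t)=\epsilon'\sqrt{t_0/t}$, so that $\varphi\ge1/\alpha$. We claim that for all $t\ge t_0$, (21) holds and

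$$|v_k(t)|\le A^{2k-1}\varphi(t),\qquad\|z^k(t)\|\le A^{2k}\varphi(t).$$

Suppose this is true in round $t$. Then $u_k\le2mA^{2k-2}\varphi$ and $\|z^k\|^2\le\varphi$. For large $A$, (22) gives

$$|v_k(t+1)|\le\Big(1-\frac\kappa{2\alpha}\Big)A^{2k-1}\varphi(t),\qquad\|z^k(t+1)\|\le\Big(1-\frac\kappa2\Big)A^{2k}\varphi(t).$$

Since $\varphi(t+1)\ge(1-\alpha^{-2})\varphi(t)$, the two bounds persist if $t_0$ is large. As $Z_{m+1}$ does not increase, (21) persists too. This proves the claim.

It follows that $\beta_{m+1}(t)=O(t^{-1/2})$. Hence $\|\mathbf r(t)-\mathbf x^*\|=O(t^{-1/2})$ and $e_t=O(t^{-1/2})$. Part 2 now follows from (20) and Lemma 3. ∎
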